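# A uniformly accurate firing rate for the conductance-based integrate-and-fire neuron with short synaptic decay times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a leaky integrate-and-fire (LIF) neuron with any finite number of independent Ornstein–Uhlenbeck conductances, whose decay times are of order $k^2$ times the effective membrane time constant. We prove that its firing rate equals that of a white-noise neuron with shifted threshold and reset, with relative error $O(k^2)$. A corresponding bound holds for the Laplace transform of the normalized interspike interval. The error is uniform over all mean conductances, including those that make firing exponentially rare. It is also uniform over excitatory fluctuations ranging from a fixed fraction of the total conductance up to the white-noise scale $1/k$, provided the other channels fluctuate at most comparably. For equal decay times the shifts are explicit, and the classical constant $\zeta(1/2)$ is replaced by an average of the Hurwitz zeta function. For unequal decay times we give explicit two-sided bounds on the threshold shift.

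## Introduction

Rate models of neural circuits rest on the transfer function of a single neuron, which maps input statistics to firing rate. A useful formula for it should hold along the whole curve, from nearly silent to mean-driven firing, and should account for synaptic decay times and reversal potentials.

For current-based input with a short decay time, Brunel and Sergi [2] and Fourcaud and Brunel [3] found that filtering shifts the boundaries of the white-noise neuron by a multiple of $|\zeta(1/2)|$. They relied on the boundary-layer theory of [4]; see also [5]. Andrieux and Monnai [6] estimated the shift for two decay times numerically. Other approaches use an integral equation [7] or level-crossing approximations [8]. For conductance-based input, the white-noise rate is known [9], and Becker and Idiart [10] treat several filtered channels by an approximate closure.

Oleskiw, Bair, Shea-Brown and Brunel [1] extended the boundary-layer calculation formally to one fluctuating conductance. They left aside the model in which excitation and inhibition both fluctuate, as well as the size of the error. Their expansion also requires the fluctuations to grow like $1/k$, where $k^2$ is the ratio of synaptic to membrane time constant. Physical conductance fluctuations are at most of the order of the mean. At such amplitudes, subthreshold rates are exponentially small in $1/k^2$, and an expansion at fixed white-noise intensity gives no control of the relative error.

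Here we prove a single formula that covers both scalings, for any number of Gaussian conductances with comparable decay times. Under assumption (H) below, its relative error is $O(k^2)$ for every mean input (Theorem 1). When the decay times are equal, $|\zeta(1/2)|$ is replaced by

$$L(\kappa)=-\int_0^1\zeta\Big(\tfrac12,\,1+\tfrac14\kappa^2u^2\Big)\,du=1.4603\ldots+0.1088\ldots\,\kappa^2+O(\kappa^4) \tag{1}$$

(Theorem 2). In this expression $\zeta(\cdot,\cdot)$ is the Hurwitz zeta function, and $\kappa$ is the mean outward current at threshold divided by its standard deviation. Theorem 3 bounds the threshold shift for unequal decay times. The results also show that the reset shift of [1] must be corrected at first order.

The boundary layer with one noise source and a constant force has been solved by half-range methods [11–13], and infinite products like the one behind (1) appear there. Corrected diffusion approximations for random walks [14] are a discrete analogue. Our contribution is the reduction of the full neuron to such a layer, with an error bound that is uniform across firing regimes.

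## Model formulation

The voltage and the conductances obey

$$C_m\dot V=g_l(v_l-V)+\sum_{j=1}^d g_j(v_j-V),\qquad \tau_j\dot g_j=-g_j+\mu_j+\sigma_j\sqrt{2\tau_j}\,\eta_j(t),$$

where the $\eta_j$ are independent white noises, so that $\sigma_j$ is the standard deviation of $g_j$. When $V$ reaches $V_{th}$ it is reset to $V_{re}$, and the conductances are left unchanged. Channel 1 is excitatory: $V_{re}<V_{th}<v_1$ and $v_l,v_j\le v_1$.

Put $g_0=g_l+\sum\mu_j$, $\tau=C_m/g_0$, $V_0=(g_lv_l+\sum\mu_jv_j)/g_0$ and $g_j=\mu_j+\sigma_jz_j$. The $z_j$ are Ornstein–Uhlenbeck (OU) processes of unit variance, and

$$\tau\dot V=A(V)+B(V)\cdot z,\qquad A=V_0-V,\qquad B_j=\frac{\sigma_j}{g_0}(v_j-V). \tag{2}$$

Let $k=\sqrt{\tau_1/\tau}$ and $\sigma=\sigma_1/g_0$. We fix $K\ge1$ and assume

$$\mu_j\ge0,\qquad K^{-1}\le\tau_j/\tau_1\le K,\qquad 0\le\sigma_j\le K\sigma_1,\qquad K^{-1}\le\sigma\le K/k. \tag{H}$$

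Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on $K$, $d$ and the potentials $v_l,v_j,V_{re},V_{th}$. We take $k$ small in terms of these quantities.

Lemma 3 shows that the values of $z$ at successive spikes have a unique invariant law $\pi$. Let $T$ be the interspike interval under this law. The firing rate is $r=1/ET$.

We compare (2) with the Stratonovich equation $\tau\dot V=A+\sum_jB_j\sqrt{2\tau_j}\,\eta_j$. Let $T_W$ be its passage time from $V_{re}+\Delta_{re}$ to $V_{th}+\Delta_{th}$. With $\Sigma=\sum_j(\tau_j/\tau)B_j^2$, the rate $r_W=1/ET_W$ is given by

$$\frac1{r_W}=\tau\int_{V_{re}+\Delta_{re}}^{V_{th}+\Delta_{th}}\frac{dv}{\sqrt{\Sigma(v)}}\int_{-\infty}^v\frac{du}{\sqrt{\Sigma(u)}}\exp\Big(-\int_u^v\frac A\Sigma\Big). \tag{3}$$

To define the shifts, freeze $A$ and $B$ at $V_{th}$. Let $\pi_*$ be the limiting law of $z$ when the frozen voltage first reaches a distant level above its starting point, conditioned on reaching it (Lemma 2). Set

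$$U(V,z)=\sum_j\frac{\tau_j}\tau B_j(V)z_j,\qquad \lambda_V=-\frac{A(V_{th})}{\Sigma(V_{th})},$$

and

$$\Delta_{th}=\frac1{\lambda_V}\log\pi_*\big(e^{\lambda_VU(V_{th},\cdot)}\big)-\lambda_V\sum_j\frac{\tau_j^2}{\tau^2}B_j(V_{th})^2,\qquad \Delta_{re}=\pi_*\big(U(V_{re},\cdot)\big). \tag{4}$$

If $\lambda_V=0$, the first formula means $\Delta_{th}=\pi_*(U(V_{th},\cdot))$.

## Analytical methods

We measure time in units of $\tau_1$ and set

$$\gamma_j=\tau_1/\tau_j,\quad \varepsilon=k^2,\quad \delta=\varepsilon\sigma,\quad h=\delta^2/\varepsilon,\quad y=\log\frac{v_1-V_{th}}{v_1-V}.$$

By (H), $\varepsilon\le K\delta$, $\delta\le Kh$, $h\le K^2$ and $\delta^2\le K^2\varepsilon$. The threshold is at $y=0$ and the reset is at a fixed $y_{re}<0$. The generator is

$$\mathcal L=-N+\delta w\,\partial_y,\qquad N=\sum_j\gamma_j(z_j\partial_j-\partial_j^2),\qquad w=a(y)+b(y)\cdot z.$$

Here $a=f/\sigma$, $f=A/(v_1-V)$ and $b=B/(\sigma(v_1-V))$. The functions $f$ and $b$ are affine in $e^y$ with bounded coefficients. Moreover $f$ is nonincreasing, $f(-\infty)=1$ and $b_1=1$. We work on $y\le1$ and write

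$$\beta_j=b_j/\gamma_j,\qquad \chi=\beta\cdot z,\qquad D=b\cdot\beta\ge1,\qquad \lambda_0=-a/D.$$

Let $W_c=e^{c|z|^2}$ for $0<c<1/2$, and $W=W_{1/4}$. Direct differentiation gives, for all $\nu$ and $R$,

$$(-N+\nu w)e^{\nu\chi}=D\nu(\nu-\lambda_0)e^{\nu\chi}, \tag{5}$$

$$-NW_c\le-R(1+|z|)W_c\quad\text{outside a ball depending on }c,R. \tag{6}$$

The threshold is reached almost surely from every state. Indeed, without reset (2) is a linear equation whose decay coefficient has positive time average. Its solutions therefore approach a stationary ergodic solution. That solution exceeds $V_{th}$ with positive probability, because large values of $z_1$ drive it toward $v_1$.

We use three standard tools.

**(A) Optional stopping.** Suppose $F$ is bounded below and $(\mathcal L-s)F\le-g\le0$, with $s\ge0$. Itô's formula and Fatou's lemma give
$$E[e^{-sT}F(0,z_T)]+E\int_0^Te^{-st}g\,dt\le F(y_0,z_0).$$

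**(B) Harris' theorem** [16]. Suppose a Markov kernel satisfies $PW_c\le\frac12W_c+C_0$. Suppose also that any two laws $P(z,\cdot)$ with $W_c(z)\le8C_0$ have common mass at least $\alpha_0>0$. Then $P$ has a unique invariant law $\pi$, and $\pi W_c\le2C_0$. Moreover $|P^ng-\pi g|\le Ce^{-c'n}W_c$ for $|g|\le W_c$, where $C,c'$ depend only on $C_0,\alpha_0$.

**(C) Change of drift.** Suppose two nonexploding diffusions with the same starting point differ only by a drift $e$ in the equation for $z$. If $\Psi$ depends on the path up to a bounded stopping time $S$, then
$$|E\Psi-E^0\Psi|\le C\big(E\Psi^2+E^0\Psi^2\big)^{1/2}\Big(E\int_0^S|e|^2dt\Big)^{1/2}.$$
This follows from Cauchy–Schwarz, the bound of squared Hellinger distance by relative entropy, and Girsanov's theorem.

## Results

We first construct sub- and supersolutions of the backward equation. We then determine the law of the conductances at a spike, and combine the two by optional stopping. In Lemmas 1 and 3 the discount rate satisfies $0\le s\le C\varepsilon$.

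### Outer solution

We use perturbed test functions [15]. The usual first corrector $\chi$ is inadequate when the rate is exponentially small, so we replace it by

$$p_0=\frac{\phi-1}{\lambda_0},\qquad \phi=e^{\lambda_0\chi-\lambda_0^2|\beta|^2}.$$

This function is smooth through $\lambda_0=0$, where it equals $\chi$.

**Lemma 1.** *There are smooth functions $p^\pm,Q^\pm$ of $(y,z)$ and $\lambda^\pm,\rho^\pm$ of $y$, with $\pm p^\pm$ and $\pm Q^\pm$ bounded above for each choice of parameters, such that*

$$\lambda^\pm=\lambda_0-\frac{\delta D'}{2D}+O(\delta\varepsilon),\quad \rho^\pm=\frac1D+O(\varepsilon),\quad p^\pm=p_0+O(\delta W),\quad Q^\pm=O(W).$$

*If $u,u'\ge0$ and $\delta^2u''=\delta\lambda^\pm u'+s\rho^\pm u$, then $F^\pm=(1+sQ^\pm)u+\delta p^\pm u'$ satisfies $\pm(\mathcal L-s)F^\pm\ge0$.*

*Proof.* For a function of this form, $(\mathcal L-s)F=\delta u'E_1+suE_2$, where

$$E_1=-Np+w(1+sQ+\lambda p+\delta\partial_yp)-sp,$$
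$$E_2=-NQ+w(\rho p+\delta\partial_yQ)-1-sQ.$$

Write $s=\delta\hat s$, so that $\hat s=O(1/\sigma)$. We expand $p,Q,\lambda,\rho$ in powers of $\delta$ at fixed $\hat s$. By (5), $Np_0=w\phi$, so $E_1$ vanishes at order zero.

Let $\langle\cdot\rangle$ denote the standard Gaussian average. Then

$$\langle\phi^2\rangle=1,\quad \langle z\phi^2\rangle=2\lambda_0\beta,\quad \langle w\phi\rangle=0,\quad \langle w\phi^2\rangle=-a,\quad \langle wp_0\rangle=\langle\phi wp_0\rangle=D. \tag{7}$$

The remaining equations have the forms

$$(-N+\lambda_0w)p_n+\lambda_nwp_0=g,\qquad -NQ_n+\rho_nwp_0=g, \tag{8}$$

with $g$ known from earlier steps. Call a function *tame* if it is smooth in $z$, $\hat s$ and finitely many derivatives of $a,b$ at $y$, and each of its derivatives is $O(e^{C|z|})$.

For tame $g$, both equations in (8) have tame solutions. In the second, take $\rho_n=\langle g\rangle/D$ and invert $N$ on functions of mean zero by $\int_0^\infty e^{-tN}dt$. Mehler's formula shows that this preserves tameness. In the first, take $\lambda_n=\langle\phi g\rangle/D$ and use the fact that $\phi^{-1}(N-\lambda_0w)\phi$ is $N$ translated by $2\lambda_0\beta$. Neither step degenerates at $\lambda_0=0$.

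We normalize by $\langle Q_n\rangle=0$, and by $\langle\phi p_n\rangle=0$ for $n\ge1$. We solve successively for $Q_0,p_1,Q_1,p_2$. This gives $\rho_0=1/D$, and the truncated series satisfy $E_1=O(\delta^3W)$ and $E_2=O(\delta^2W)$.

The equation for $p_1$ gives

$$D\lambda_1=-\langle\phi w\,\partial_yp_0\rangle-\hat s\,\langle\phi(wQ_0-p_0)\rangle.$$

We evaluate this for $\lambda_0\ne0$ and extend by continuity. Differentiating $\langle w\phi^2\rangle=\lambda_0D$ yields $\langle\phi w\,\partial_y\phi\rangle=\lambda_0'D+\lambda_0D'/2$. Hence $\langle\phi w\,\partial_yp_0\rangle=D'/2$. Next, $w\phi=Np_0$ and $NQ_0=wp_0/D-1$, so

$$\langle\phi(wQ_0-p_0)\rangle=\langle wp_0^2\rangle/D-\langle(1+\phi)p_0\rangle.$$

Both terms on the right vanish by (7). Thus $\lambda_1=-D'/(2D)$.

Now change the signs of $z$, $\delta$, $\hat s$, $p$, $\lambda$ and the function $a$. This sends $(E_1,E_2)$ to $(-E_1,E_2)$ and respects the normalizations. Therefore $\lambda_2$ and $\rho_1$ are odd functions of $(\hat s,a,a',\dots)$, and so they are $O(1/\sigma)$. It follows that $\delta^2\lambda_2=O(\delta\varepsilon)$ and $\delta\rho_1=O(\varepsilon)$.

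It remains to give the residuals a sign. Use (6), and solve (8) with $g$ a large constant. This gives bounded $\bar\lambda,\bar\rho$ and functions $\bar p,\bar Q$, each equal to $-W$ plus a tame function, such that

$$(-N+\lambda_0w)\bar p+\bar\lambda wp_0\ge(1+|z|)W,\qquad -N\bar Q+\bar\rho wp_0\ge(1+|z|)W.$$

Add $\pm R\delta^2(\bar Q,\bar\rho)$ to $(Q,\rho)$, and add $\pm R^2\delta^3(\bar p,\bar\lambda)$ to $(p,\lambda)$. For $R\ge1$,

$$\pm E_1\ge\delta^3(R^2-CR-C_R\delta)(1+|z|)W,\qquad \pm E_2\ge\delta^2(R-C-C_R\delta)(1+|z|)W.$$

Choose $R$ large and then $k$ small. Since $\delta^2\le K^2\varepsilon$, the stated estimates still hold. ∎

### Inner solutions

Freeze $a,b$ at $y=0$, and write $\lambda_*=\lambda_0(0)$ and $\lambda_+=\max(\lambda_*,0)$. Let $X_t=\int_0^t(a+b\cdot z)\,dt'$, and let $T_x$ be its hitting time of $x\ge0$. Call a measurable function $g$ *moderate* if $|g|\le Re^{R|z|}$. Constants may then depend on $R$.

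**Lemma 2.** *There is a law $\pi_*$ on $\{a+b\cdot z\ge0\}$, with $\pi_*W\le C$, such that $E_z[g(z_{T_x})\mid T_x<\infty]\to\pi_*g$ as $x\to\infty$ for moderate $g$. For each $c\in(0,1/2)$ there are $C,c_1>0$ such that, if also $\pi_*g=0$, the function $H(x,z)=E_z[g(z_{T_x});T_x<\infty]$ satisfies*

$$|H(x,z)|\le Ce^{-(\lambda_++c_1)x}W_c(z). \tag{9}$$

*The number $\ell=\lambda_*^{-1}\log\pi_*\phi$, read as $\pi_*\chi$ when $a=0$, is bounded, even in $a$, and continuous at $a=0$.*

*Proof.* First let $a\ge0$. The process $X_t+\chi(z_t)$ is a Brownian motion with drift $a$, and $\chi(z_t)=O(\sqrt{\log t})$ almost surely. Hence $T_x<\infty$, and $P_xg(z)=E_zg(z_{T_x})$ is a Markov semigroup in $x$.

By (5) and (6), $e^{X}(W_c-R'e^\chi)$ is a local supermartingale for large $R'$. It is bounded below until $T_x$. Since $R'e^\chi\le W_c/2+C$, tool (A) gives

$$P_xW_c\le2e^{-x}W_c+C_0.$$

For starting points in $\{W_c\le8C_0\}$, the laws of $(X_1,z_1)$ at time one are Gaussian, with bounded means and a common, uniformly nondegenerate covariance. Any two of them therefore have common mass at least some $3\alpha_0>0$. Choose $x_0\ge\log4$ so that $P_z(T_{x_0}\le1)\le\alpha_0$ for these starting points. Then (B) applies to $P_{x_0}$. This proves the convergence, the moment bound and (9).

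Now let $a<0$, and change measure by the martingale $e^{\lambda_*(X_t+\chi(z_t)-\chi(z_0))}$. Under the new law, $\hat z=z-2\lambda_*\beta$ is the original OU process and $\dot X=-a+b\cdot\hat z$. Moreover

$$E_z[g(z_{T_x});T_x<\infty]=e^{-\lambda_*x+\lambda_*\chi(z)}\,\hat E_z\big[(ge^{-\lambda_*\chi})(z_{T_x})\big]. \tag{10}$$

The first case gives a limiting law $\hat\pi$ for $z_{T_x}$ under $\hat E$. We take $\pi_*\propto e^{-\lambda_*\chi}\hat\pi$. The first case with weight $W_{c/2}$ then gives (9), and with weight $W_{1/3}$ it gives $\pi_*W\le C$. The formula for $\pi_*$ also shows that the values of $\pi_*\phi$ at $a$ and $-a$ are reciprocal. So $\ell$ is even.

The moment bound gives $\ell=\pi_*\chi+O(|a|)$. In the variable $z+ab/|b|^2$, the parameter $a$ enters only as an $O(a)$ drift of the noise. Apply (C) on $[0,t]$, and let $a\downarrow0$ and then $t\to\infty$. This shows that the law of $z_{T_x}$ is weakly continuous at $a=0$. The moment bound and the uniformity of (9) give continuity of $\pi_*\chi$, and hence of $\ell$. ∎

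We now return to the neuron, whose coefficients vary with $y$.

**Lemma 3.** *Start the neuron at $(y_{re},z)$, and put $M(z)=1+e^{-c/\delta}W(z)$ for a small enough $c>0$. For moderate $g$,*

$$EW(z_T)\le CM(z),\qquad \big|E[e^{-sT}(g(z_T)-\pi_*g)]\big|\le C\delta M(z). \tag{11}$$

*Consequently the values of $z$ at spikes have a unique invariant law $\pi$, with $\pi W\le C$ and $|\pi g-\pi_*g|\le C\delta$.*

*Proof.* We may assume $\pi_*g=0$.

*Coordinates.* Let $\Gamma=\operatorname{diag}(\gamma_j)$, $n(y)=\Gamma^{1/2}b(y)$ and $m(y)=|n(0)|/|n(y)|$. Since $n_1=1$, we can choose smooth orthogonal matrices $\mathsf O(y)$, with bounded derivative, such that $\mathsf O(0)=I$ and $m(y)\mathsf O(y)n(y)=n(0)$. Define

$$x=\frac1\delta\int_y^0m,\qquad \tilde z=\Gamma^{1/2}\mathsf O(y)\Gamma^{-1/2}z+\big(m(y)a(y)-a(0)\big)\frac{b(0)}{|b(0)|^2}.$$

Then $\tilde z=z$ at threshold, and $1+|\tilde z|$ is comparable to $1+|z|$. The equation $\dot x=-(a(0)+b(0)\cdot\tilde z)$ holds exactly. By Itô's formula, $\tilde z$ solves the OU equation with an additional drift $e$, where

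$$|e|\le C\delta(1+x)(1+|z|)^2.$$

So (C) compares the neuron with the frozen process. Take $H$ from (9), with a small exponent in $W_c$ to be specified below.

*Occupation bound.* Put $\nu_0=\lambda_++c_1/2$ and $\nu(y)=\nu_0+R_1(1-e^y)$. For large $R_1$ and $y\le0$, we have $\nu\ge\max(\lambda_0,0)+c_1/2$ and $\nu\ge\nu_0m$. Let

$$\omega(y)=\exp\Big(-\frac1\delta\int_y^0\nu\Big),\qquad G=\omega\,(W-R_2e^{\nu\chi}).$$

By (5),

$$\omega^{-1}(\mathcal L-s)G=(-N+\nu w-s)W-R_2e^{\nu\chi}\big[D\nu(\nu-\lambda_0)-s+\delta w\,\partial_y(\nu\chi)\big].$$

By (6), this is at most $-W$ when $R_2$ is large and $k$ is small. Since $G$ is bounded below and $\omega(y_{re})$ is exponentially small in $1/\delta$, (A) gives

$$\tfrac12E[e^{-sT}W(z_T)]+E\int_0^Te^{-st}\omega W\,dt\le CM(z).$$

Taking $s=0$ proves the first part of (11). We also have $(\mathcal L-s)(\omega W)\le C\omega W$. Comparing each integer time $i\ge1$ with the preceding unit interval therefore gives

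$$\sum_{i\ge0}E\big[e^{-si}(\omega W)(y_i,z_i);\,i<T\big]\le CM(z), \tag{12}$$

where subscripts denote time.

*One time step.* Let $\Omega=\omega e^{\nu_0x}$, so that $e^{-C\delta x^2}\le\Omega\le1$. Set $\tilde H(y,z)=\Omega\,H(x,\tilde z)$, which equals $g$ at threshold. With $S=\min(T,1)$, we claim that

$$\big|E_{y,z}[e^{-sS}\tilde H(y_S,z_S)]-\tilde H(y,z)\big|\le C\delta\,\omega(y)W(z). \tag{13}$$

Over one unit of time, $|z_t|\le|z_0|+Z$, where $Z$ has a Gaussian tail. The quantities $x$ and $\log\omega$ change by at most $C(1+|z_0|+Z)$. The same bounds on the noise and on $x$ hold for the frozen process. Choose the exponent in (9) small enough, independently of $\nu$. Then under either law $H(x_S,\tilde z_S)$ has $L^2$ norm at most $Ce^{-(\lambda_++c_1)x}W(z)^{1/2}$. Inserting a factor $x_S^2$ costs at most $C(1+x)^2$.

Under the frozen law, the mean of $H(x_S,\tilde z_S)$ is $H(x,\tilde z)$. We use (C), together with $1-\Omega\le C\delta x^2$ and $s\le C\delta$. The left side of (13) is then at most

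$$C\delta(1+x)^2(1+|z|)^3e^{-(\lambda_++c_1)x}W^{1/2}\le C\delta e^{-\nu_0x}W.$$

This proves (13) for $x\le\delta^{-1/2}$, where $\Omega\ge c$. For larger $x$, each of the two terms in (13) is at most $C\omega e^{-c_1x/2}W\le C\delta\omega W$.

Now sum (13) over successive unit intervals. By (12), the sum is $O(\delta M)$ and the contribution of paths that have not yet fired tends to zero. The initial term $\tilde H(y_{re},z)$ is also $O(\delta M)$. This proves (11).

Finally, (11) with $s=0$ and $|g|\le1$ verifies the hypotheses of (B) for the chain of spike values. Integrating (11) against its invariant law gives the last assertion. ∎

### Matching and the firing rate

**Theorem 1.** *There are $k_0,C>0$, depending only on $K$, $d$ and the potentials, such that under (H) and for $k\le k_0$, the rate $r_W$ defined by (3) and (4) satisfies*

$$\Big|\frac r{r_W}-1\Big|\le Ck^2.$$

*Moreover,*

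$$\big|Ee^{-sT}-Ee^{-sT_W}\big|\le Ck^2\,\frac{s}{r_W}\qquad\text{for }0\le s\le Kr_W.$$

*Both bounds persist if $\Delta_{re}$ is changed by $O(k^2)$.*

*Proof.* In the variable $y$, the shifted boundaries are

$$y_+=\delta\ell+O(\delta^2),\qquad y_-=y_{re}+\delta\,\pi_*\big(\chi(y_{re},\cdot)\big)+O(\varepsilon).$$

*White-noise estimates.* We have $1/r_W=\int_{y_-}^{y_+}\psi_0$, where

$$\psi_0(y)=\frac1{\delta^2\sqrt{D(y)}}\int_{-\infty}^y\frac{dt}{\sqrt{D(t)}}\exp\Big(-\frac1h\int_t^y\frac fD\Big).$$

This function solves $\psi_0'=q\psi_0+1/(\delta^2D)$, with $q=\lambda_0/\delta-D'/(2D)=O(1/h)$. It has three properties.

1. Restricting the integral to $[y-h,y]$ gives $\psi_0\ge c/\varepsilon$. Hence $|\psi_0'|\le C\psi_0/h$.
2. Fix $y_*$ so that $f\ge1/2$ on $y\le y_*$. There $\psi_0\le C/\varepsilon\le C\delta^{-2}$.
3. We have $\psi_0(y)\le C\psi_0(y')$ for $y\le y'$. Indeed, in the coordinate $t=\int dy/D$, $\psi_0$ is comparable to $\delta^{-2}\int_0^\infty\exp(-h^{-1}\int_{t-t'}^tf)\,dt'$. This is nondecreasing in $t$, because $f$ is nonincreasing.

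Put $J=\int_{y_{re}}^0\psi_0$. Since $\delta\le Kh$, these properties imply that $1/r_W$ is comparable to $J$, and that

$$J\ge c/\varepsilon,\qquad \psi_0\le CJ/h\ \text{ on }y\le C\delta,\qquad \psi_0\le CJ\ \text{ on }y\le y_{re}/2. \tag{14}$$

Fix $0<s\le Kr_W$ and set $\theta=sJ$. Then $\theta\le C$ and $s\le C\varepsilon\theta$.

*The comparison functions.* Consider the Riccati equation

$$\psi'=q\psi+\frac1{\delta^2D}-s\psi^2.$$

It has the subsolution $0$ and the supersolution $\psi_0$. Starting between them at $y=-i$ and letting $i\to\infty$ along a subsequence gives a solution with $0\le\psi\le\psi_0$. The function $u=\exp(s\int_{y_{re}}^y\psi)$ is a bounded solution of the white-noise equation $u''=qu'+su/(\delta^2D)$. Therefore

$$Ee^{-sT_W}=u(y_-)/u(y_+).$$

Now replace $q$ and $1/D$ in the Riccati equation by $\lambda^\pm/\delta$ and $\rho^\pm$. Each changes by $O(\varepsilon)$. Let $\vartheta=R(1+\max(y-y_*,0))$ with $R$ large. Then $\psi e^{\varepsilon\vartheta}$ is a supersolution of the new equation and $\psi e^{-\varepsilon\vartheta}$ is a subsolution. To see this, note that the quadratic term has the right sign and that $\vartheta\ge R$ absorbs the change in the source. The change in $q$ is absorbed by $\vartheta'$ on $y>y_*$. On $y\le y_*$ it is absorbed by the source, by property 2.

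We thus obtain solutions $\psi^\pm=(1+O(\varepsilon))\psi$. Let $F^\pm$ be the functions of Lemma 1 built from $\exp(s\int_{y_{re}}^y\psi^\pm)$. By (A), for the stationary interval,

$$\pm\Big(E[e^{-sT}F^\pm(0,z_T)]-\pi\big(F^\pm(y_{re},\cdot)\big)\Big)\ge0. \tag{15}$$

By (14), on $[y_{re}-C\delta,C\delta]$ we have $|\log u|\le C\theta$, $\delta u'\le C\theta$ and $\delta^2u'\le C\varepsilon\theta$. On this interval, therefore,

$$F^\pm=u+\delta u'p_0+O(\varepsilon\theta W). \tag{16}$$

*Threshold.* For bounded $t$, the function $v(t)=\delta u'(\delta t)$ satisfies $v'=\lambda_*v+O(\varepsilon\theta)$. The definition of $\ell$ says that $\pi_*p_0=\int_0^\ell e^{\lambda_*t}dt$. Hence

$$u(y_+)=u(0)+\delta u'(0)\,\pi_*p_0+O(\varepsilon\theta).$$

With (16) and Lemma 3, this gives

$$E[e^{-sT}F^\pm(0,z_T)]=u(y_+)\,Ee^{-sT}+O(\varepsilon\theta).$$

*Reset.* Near $y_{re}$, (14) gives $u'\le C\theta$ and $\delta^2|u''|\le C\varepsilon\theta$. Also $\delta(p_0-\chi)=O(\delta W/\sigma)=O(\varepsilon W)$. By (16), Lemma 3 and Taylor's formula,

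$$\pi\big(F^\pm(y_{re},\cdot)\big)=u(y_-)+O(\varepsilon\theta).$$

The two inequalities (15) now give $Ee^{-sT}=u(y_-)/u(y_+)+O(\varepsilon\theta)$, which is the bound on Laplace transforms. Dividing by $s$ and letting $s\downarrow0$ gives $|ET-ET_W|\le C\varepsilon J$, which is the bound on rates. The argument allowed an $O(\varepsilon)$ error in $y_-$ throughout. ∎

### Closed form for equal decay times

**Theorem 2.** *Suppose all $\tau_j$ are equal, and let $\kappa=-A(V_{th})/|B(V_{th})|$. Then Theorem 1 holds with*

$$\Delta_{th}=k^2L(\kappa)\,|B(V_{th})|,\qquad \Delta_{re}=k^2L(\kappa)\,\frac{B(V_{re})\cdot B(V_{th})}{|B(V_{th})|}, \tag{17}$$

*where $L$ is given by (1). The first expression equals the threshold shift in (4) exactly.*

*Proof.* It suffices to show that $\ell=|b|L(a/|b|)$ for the frozen process. This is the first formula. By symmetry $\pi_*z$ is parallel to $b$, and $b\cdot\pi_*z=\ell+O(1/\sigma)$. So the second formula then differs from (4) by $O(k^2)$.

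By rotation and scaling we may take $d=1$ and $b=1$. By Lemma 2 we may take $a>0$. Constants in this proof may depend on $a$.

Let $\mathcal D_\alpha$ be the parabolic cylinder function, whose standard properties are collected in [17]. Put $v=a+z$. Let $\mathsf m$ be the finite measure $e^{z^2/4}\pi_*$, regarded as a measure on $v\ge0$. Define

$$\Phi(\xi)=\int\mathcal D_\alpha(v-2\xi)\,\mathsf m(dv),\qquad \alpha=\xi^2-a^2/4.$$

Since $\mathcal D_0(x)=e^{-x^2/4}$,

$$\Phi(a/2)=1,\qquad \Phi(-a/2)=e^{-a\ell}. \tag{18}$$

In the representation

$$\mathcal D_\alpha(x)=\frac{e^{-x^2/4}}{\sqrt{2\pi}}\int_{\mathbb R}(c+it)^\alpha e^{(c+it-x)^2/2}dt\qquad(c>0),$$

take $c=v+1$. This bounds the integrand of $\Phi$ by $\exp(C(1+|\xi|)^4)$, uniformly in $v\ge0$. Thus $\Phi$ is entire of finite order.

*Zeros.* For $n\ge1$ let $\xi_n=\sqrt{n+a^2/4}$ and $\nu=\xi_n-a/2>0$. The function

$$g_n=e^{z^2/4}\mathcal D_n(v-2\xi_n)=e^{\nu z-\nu^2}\mathrm{He}_n(z-2\nu)$$

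satisfies $(-N+\nu w)g_n=0$. Apply (A) to $e^{\nu X}(\pm g_n+t(W-Re^{\nu z}))$ with $R$ large, and let $t\downarrow0$. This gives $P_xg_n=e^{-\nu x}g_n$. Letting $x\to\infty$ gives $\Phi(\xi_n)=0$.

*There are no other zeros.* On $L^2(\mathbb R)$ let

$$\mathcal A_\xi=-\partial_v^2+\frac{v^2}4-\frac12+\frac{a^2}4-\xi v.$$

The functions $\mathcal D_\alpha(\pm(v-2\xi))$ solve $\mathcal A_\xi\varphi=0$ and have Wronskian $\sqrt{2\pi}/\Gamma(-\alpha)$. Let $\check{\mathsf m}$ be the reflection of $\mathsf m$, which is supported on $v\le0$. For nonreal $\xi$, the formula for the Green function gives

$$\mathsf m\big(\mathcal A_\xi^{-1}\check{\mathsf m}\big)=\frac{\Gamma(-\alpha)}{\sqrt{2\pi}}\,\Phi(\xi)\Phi(-\xi). \tag{19}$$

We have $\mathcal A_0\ge a^2/4$. The operator $\mathcal K=\mathcal A_0^{-1/2}v\,\mathcal A_0^{-1/2}$ is bounded, self-adjoint and injective, and

$$\mathcal A_\xi^{-1}=\mathcal A_0^{-1/2}(1-\xi\mathcal K)^{-1}\mathcal A_0^{-1/2}.$$

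Finite measures belong to $H^{-1}(\mathbb R)$, so $\mathcal A_0^{-1/2}$ maps them into $L^2$. By the spectral theorem, (19) is $O(|\xi|/|\operatorname{Im}\xi|)$ and tends to zero as $\xi\to i\infty$.

The function $Y(\xi)=\Gamma(1-\alpha)\Phi(\xi)\Phi(-\xi)$ is even. It is entire, because the zeros already found cancel the poles. It satisfies $|Y|\le C(1+|\xi|)^3/|\operatorname{Im}\xi|$. On the circle $|\xi|=R$ we have $|\xi^2-R^2|=2R|\operatorname{Im}\xi|$. The maximum principle for $(\xi^2-R^2)Y$ therefore gives $Y=O(1+|\xi|^2)$.

So $Y$ is an even polynomial of degree at most two. It is $o(|\xi|^2)$ on the imaginary axis, hence constant, and it is nonzero by (18). The zeros of $\Phi$ are therefore exactly the $\xi_n$, and they are simple. Hadamard's theorem gives a real polynomial $P$ such that

$$\Phi(\xi)=e^{P(\xi)}\prod_{n\ge1}\Big(1-\frac\xi{\xi_n}\Big)e^{\xi/\xi_n+\xi^2/(2\xi_n^2)}.$$

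*The polynomial.* Let $S(t)$ be the logarithm of the product at $\xi=-t$, and let

$$\zeta_a=\zeta(\tfrac12,1+\tfrac{a^2}4)=\lim_{n\to\infty}\Big(\sum_{i\le n}\xi_i^{-1}-2\sqrt n\Big).$$

Comparing $\sum(t+\xi_n)^{-1}$ with an integral gives, for some real $c'$ and as $t\to\infty$,

$$S'(t)=\sum_n\Big(\frac1{t+\xi_n}-\frac1{\xi_n}+\frac t{\xi_n^2}\Big)=2t\log t+c't-\zeta_a+O(1/t).$$

On the other hand, $\mathcal D_n(x)>0$ for $x\ge2\sqrt n$. The uniform Airy asymptotics [17, §12.10] give $\log\mathcal D_n(x)=\frac12\log n!+O(n^{1/4})$ when $x-2\sqrt n$ is nonnegative and bounded. Cramér's inequality gives $|\mathcal D_n|\le C\sqrt{n!}$ on the real line. Hence, along $t=\xi_n$,

$$\log\Phi(-t)=t^2\log t-t^2/2+o(t).$$

Comparing the two expansions shows that the odd part of $P$ is $-\zeta_a\xi$. By (18),

$$a\ell=-a\zeta_a+\sum_n\Big(\frac a{\xi_n}-\log\frac{\xi_n+a/2}{\xi_n-a/2}\Big)=-a\zeta(\tfrac12)+\sum_n\Big(\frac a{\sqrt n}-2\operatorname{arsinh}\frac a{2\sqrt n}\Big). \tag{20}$$

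The last expression vanishes at $a=0$, and its derivative is $-\zeta(\frac12,1+a^2/4)$. Thus $\ell=L(a)$. ∎

### Bounds for unequal decay times

Give channel $j$ a weight $m_j\propto\tau_jB_j(V_{th})^2$, with $\sum m_j=1$. Let $\bar\tau=\sum m_j\tau_j$ and $\underline\tau=(\sum m_j/\tau_j)^{-1}$. By Theorem 2, a single decay time $t$ with the same $A(V_{th})$ and $\Sigma(V_{th})$ would give the threshold shift

$$\Delta(t)=\sqrt{\Sigma(V_{th})\,t/\tau}\;L\Big(\lambda_V\sqrt{\Sigma(V_{th})\,t/\tau}\Big).$$

**Theorem 3.** *The threshold shift in (4) satisfies*

$$\Delta(\underline\tau)\le\Delta_{th}\le\Delta(\bar\tau),\qquad |\lambda_V|\big(\Delta(\bar\tau)-\Delta_{th}\big)\le\tfrac12\log(\bar\tau/\underline\tau).$$

*Proof.* By Lemma 2 we may assume $\lambda=\lambda_*>0$. Take $z$ stationary and put $G_t=\lambda\int_0^tb\cdot z$. We use the generalized Pickands constant (see [18])

$$\mathcal H=\lim_{t\to\infty}\frac1tE\max_{u\le t}e^{G_u-\operatorname{Var}G_u/2}.$$

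We have

$$\tfrac12\operatorname{Var}G_t=\lambda^2D\sum_jm_j\big(t-\tau_j(1-e^{-t/\tau_j})\big). \tag{21}$$

The exponent in $\mathcal H$ is therefore $\lambda X_u+\lambda^2D\bar\tau+o(1)$ as $u\to\infty$. Note also that $|\beta|^2=D\bar\tau$. The change of measure in (10) gives

$$E\max_{u\le t}e^{\lambda X_u}=1+\lambda\int_0^\infty\hat E\big[e^{\lambda\chi(z_0)-\lambda\chi(z_{T_x})};\,T_x\le t\big]\,dx.$$

The weight in this expectation is bounded in $L^2$. By Lemma 2, its mean tends to $\langle e^{\lambda\chi}\rangle/\pi_*e^{\lambda\chi}=e^{-\lambda\ell-\lambda^2D\bar\tau/2}$. Under $\hat E$, the variable $\max_{u\le t}X_u-\lambda Dt$ has Gaussian tails on the scale $\sqrt t$. So the indicator may be replaced by that of $\{x\le\lambda Dt\}$, with error $o(t)$. Thus

$$\mathcal H=\lambda^2D\,e^{\lambda^2D\bar\tau/2-\lambda\ell}. \tag{22}$$

The expectation defining $\mathcal H$ increases with the variances of the increments of $G$. To check this, apply Gaussian interpolation to $F(x)=(\sum e^{px_i})^{1/p}$, $p>1$, at $x_i=G_i-\operatorname{Var}G_i/2$. The derivative is $-\frac14\sum\dot d_{ij}\,E\,\partial_i\partial_jF$, where $d_{ij}=\operatorname{Var}(G_i-G_j)$. The mixed derivatives of $F$ are nonpositive. Let $p\to\infty$ and refine the time grid.

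The function $\tau'(1-e^{-t/\tau'})$ is concave in $\tau'$ and convex in $1/\tau'$. By (21) and Jensen's inequality, $\mathcal H_{\bar\tau}\le\mathcal H\le\mathcal H_{\underline\tau}$, where subscripts refer to a single decay time. By (22),

$$\ell_{\underline\tau}+\tfrac12\lambda D(\bar\tau-\underline\tau)\le\ell\le\ell_{\bar\tau}.$$

This proves the first claim. It also gives

$$\lambda(\ell_{\bar\tau}-\ell)\le\int_{\lambda\sqrt{D\underline\tau}}^{\lambda\sqrt{D\bar\tau}}\big(-\zeta(\tfrac12,1+\tfrac{u^2}4)-u\big)\,du.$$

The trapezoid rule for the convex function $x\mapsto(x+u^2/4)^{-1/2}$ bounds the integrand by $1/u$. This proves the second claim. ∎

### Comparison with earlier approximations

**White-noise scaling.** When $\sigma$ is of order $1/k$, we have $\kappa=O(k)$. For one fluctuating conductance, (17) then confirms the threshold shift of [1]. The reset shift in (17) is proportional to $B(V_{re})$, whereas [1] has $B(V_{re})^2/B(V_{th})$. The two shifts differ at order $k$, so the formula of [1] has an error of order $k$. A proportionality to $B(V_{re})$ is also what one obtains by transforming to the additive-noise coordinate $\int dV/B$. For several channels, Theorem 3 shows that the shift depends on the ratios of the decay times, in contrast with the conclusion of [6].

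**Fixed amplitude.** Fix the $\sigma_j/g_0$, the ratios $\tau_j/\tau_1$ and $V_0<V_{th}$, and let $k\to0$. Let $r_0$ be the rate (3) with no shifts. Near threshold, $\psi_0'\ge c\psi_0/\delta$ and $\psi_0(\delta t)/\psi_0(0)\to e^{\lambda_*t}$. By property 3, the rest of the integral is negligible. Theorem 1 therefore gives the prefactor of the exponentially small rate:

$$r/r_0\longrightarrow e^{-\lambda_V\Delta_{th}}.$$

For equal decay times this limit is $e^{-\kappa L(\kappa)}$. Keeping the classical constant $L(0)$ overestimates the rate by the factor $e^{\kappa(L(\kappa)-L(0))}$. This factor is about $1.1$, $2.1$ and $8.6$ at $\kappa=1,2,3$, and it is unbounded in $\kappa$. Such values are not extreme: for the parameters simulated in [1], with their $\sigma_e=0.4g_l$, one has $\kappa\approx7.2-3.5\mu$, where $\mu$ is their added excitation.

For unequal decay times, Theorem 3 shows that using $\Delta(\bar\tau)$ underestimates the rate in this limit by a factor of at most $\sqrt{\bar\tau/\underline\tau}$. This is below $1.16$ whenever the decay times lie within a factor of three of each other, however rare the firing.

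## Discussion

Within the range (H), short synaptic decay times act on the firing rate only through two boundary shifts, up to a relative error $O(k^2)$. The same is true of the Laplace transform of the interval, on the scale of the mean interval. The drift and diffusion coefficients of the white-noise neuron need no correction, even when the rate is exponentially sensitive to them. The threshold shift, however, depends on the mean drive. For excitation and inhibition with a common decay time, equations (1), (3) and (17) give the whole transfer function in closed form.

The results have four main limits. The constants $k_0$ and $C$ have not been computed. For unequal decay times, the shifts are characterized by (4) and the threshold shift is bounded explicitly, but we have no closed form. The limit $\sigma\to0$ is excluded. Finally, the conductances are Gaussian, as in [1]. For Poisson input at fixed amplitude, higher cumulants should enter the exponent of the rate, and a different comparison process would be needed.
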